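\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cost}{\mathsf{COST}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}

\title{A Nearest-Neighbor Approach to Clustering on Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit metric $k$-median clustering on a sliding window of $n$ points.
Braverman, Lang, Levin and Monemizadeh showed that an $O(1)$-approximation can
be maintained in $O(k^3\log^6 n)$ space and $\poly(k,\log n)$ update time,
provided that the optimal cost of each window is at most $\poly(n)$ times its
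smallest positive distance. We give a short proof of this theorem under the same
hypothesis, with space $O(k^2\log^5 n)$. The algorithm compares the distances
from stored points to their $m$-th nearest newer neighbors, picks a point, and
tosses a coin to either discard it or double its weight. The analysis consists
of two counting arguments and Hoeffding's inequality. The same algorithm handles
$k$-means and maintains $(1\pm\epsilon)$-coresets in Euclidean space.
\end{abstract}

\section{Introduction}

A streaming algorithm reads its input once and can remember only a small part of
it. When old data becomes irrelevant, the natural setting is the sliding window
model~\cite{DGIM02}, in which the answer must describe the last $n$ items alone.
Clustering is awkward in this model. A center can expire before the points it
serves, and the departure of one point can make the optimal cost collapse.

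Babcock, Datar, Motwani and O'Callaghan~\cite{BDMO03} asked whether metric
$k$-median can be approximated on sliding windows in polylogarithmic space.
Braverman, Lang, Levin and Monemizadeh~\cite[Theorem~15]{BLLM15} showed that it
can. Their proof, like the later ones for general metrics~\cite{BELVZ20,WZZ23},
starts from Meyerson's online facility location algorithm~\cite{M01} and builds
further structure on top of it to cope with expiry. This paper gives a direct
proof.

\subsection{Our Contribution}

\paragraph{A short proof for metric clustering.}
We keep $O(\log n)$ buckets, and a point in bucket $j$ has weight $2^j$. The
\emph{radius} of a point is its distance to the $m$-th nearest newer point in
its bucket. A point is \emph{redundant} if $(k+1)m$ newer points in the bucket
have at least half its radius. When an insertion leaves a bucket with a
redundant point, one such point is removed, and with probability $1/2$ it moves
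to the next bucket. This is the entire data structure.

The proof has three steps. A redundant point costs at most a $5/m$ fraction of
what the newer points cost, whatever the centers are (Lemma~\ref{lem:light}).
Every large bucket has a redundant point (Lemma~\ref{lem:exists}). Since newer
points expire later, each coin toss has only a small effect on any window, and
Hoeffding's inequality applies (Lemma~\ref{lem:accuracy}).

We need no insertion-only clustering algorithm, histogram, guess of the optimal
cost or earlier coreset theorem. An offline $k$-median approximation, which any
proof of the theorem would imply, is used only to read centers off the stored
points. The space bound improves from $O(k^3\log^6 n)$ to $O(k^2\log^5 n)$.

\paragraph{Coresets from the same algorithm.}
The stored points preserve the cost of every choice of centers from the window.
A standard discretization extends this to all centers in Euclidean space. This
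extension plays no part in the proof of the main theorem.

\subsection{Related Work}

Braverman et al.~\cite{BLLM15} extend smooth histograms~\cite{BO07}. They run the
streaming algorithm of Charikar, O'Callaghan and Panigrahy~\cite{COP03} from many
starting times, keep a snapshot for each pair of these times, and prune the
times according to both costs and cluster sizes.

The simplest earlier proof we know is that of Borassi, Epasto, Lattanzi,
Vassilvitskii and Zadimoghaddam~\cite{BELVZ20}. They augment Meyerson's sketch to
track expiring weights and centers, keep two such sketches for each guess of the
optimum, restart sketches with the help of an offline solver, and prove a lemma
for composing a suffix of one sketch with another. Epasto, Mahdian, Mirrokni and
Zhong~\cite{EMMZ22} obtain Euclidean coresets from bucketing-based sketches,
again with one sketch per guess. Woodruff, Zhong and Zhou~\cite{WZZ23} obtain
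coresets in general metrics as well. They apply merge-and-reduce, in reverse
time, to an online coreset built from Meyerson's sketch and the group sampling
of~\cite{CSS21}. These three papers achieve space nearly linear in $k$, which we
do not.

Several ideas below are borrowed. Lemma~\ref{lem:light} bounds a
\emph{sensitivity} in the sense of Langberg and Schulman~\cite{LS10}. Measuring
the importance of an item against newer items only is due to Braverman et
al.~\cite{BDM20}, and is also the principle of~\cite{WZZ23}, the work closest to
ours. Buckets of doubling weight that are randomly halved come from quantile
sketches such as~\cite{KLL16}. Karnin and Liberty~\cite{KL19} use them for
coresets, and Cormode et al.~\cite{CKLTV21} obtain relative error by exempting the
important items of each bucket. Koutis~\cite{K14} similarly alternates between
protecting edges and sampling the rest, in graph sparsification. Our radii are
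relatives of those of Mettu and Plaxton~\cite{MP03}, and covering points by newer
ones is a known device for $k$-center on sliding windows~\cite{GHM26}. What we
believe to be new is the redundancy test, with its two lemmas, which lets these
ideas work without any auxiliary clustering.

\paragraph{Outline.}
Section~\ref{sec:prelims} fixes the model and states the two standard tools we
use. Section~\ref{sec:metric} contains the whole proof of the main theorem.
Section~\ref{sec:euclid} treats Euclidean coresets, and Appendix~\ref{app:means}
treats $k$-means.

\section{Preliminaries}
\label{sec:prelims}

\subsection{The $k$-Median Problem}

Let $(X,d)$ be a metric space. A \emph{center set} is a nonempty $C\subseteq X$
with $|C|\le k$, and $d(p,C)=\min_{c\in C}d(p,c)$. We write $\log$ for $\log_2$.

\begin{definition}[Metric $k$-median]
For a finite set $P$ with positive integer weights $w_p$, equal to $1$ unless
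stated otherwise, let $\cost(P,C)=\sum_{p\in P}w_p\,d(p,C)$. Let $\opt(P,k)$ be
the minimum of $\cost(P,C)$ over center sets $C\subseteq P$.
\end{definition}

\begin{definition}[Coreset]
A weighted set $S$ is an \emph{$\epsilon$-coreset} of $P$ for a family $\F$ of
center sets if $|\cost(S,C)-\cost(P,C)|\le\epsilon\,\cost(P,C)$ for all $C\in\F$.
\end{definition}

\subsection{Sliding Windows}

The stream $p_1,p_2,\dots$ is arbitrary but does not depend on the algorithm's
coins. Points with different arrival times count as different, even if they have
the same location. At time $N$ the window is $\W=\{p_i: N-n<i\le N,\ i\ge1\}$,
where $n\ge\max\{k,2\}$. Let $\rho(\W)$ be the smallest positive distance in
$\W$. As in~\cite{BLLM15}, we assume that for some $\Delta=\poly(n)$, $\Delta\ge1$,
\begin{equation}\label{eq:assume}
  \opt(\W,k)\le\Delta\cdot\rho(\W)\qquad\text{for every window }\W.
\end{equation}
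The condition is void if all points of $\W$ coincide. Our algorithm need not
know $\Delta$ or $\rho$.

Space is measured in words, each holding a point, a distance or cost, or an
$O(\log n)$-bit integer. Distance evaluations and arithmetic take unit time.
Arrival times are stored modulo $n+1$.

\subsection{Two Standard Tools}

\begin{theorem}[Hoeffding~\cite{H63}]\label{thm:hoeffding}
Let $\sigma_i$ be independent uniform signs and let $a_i$ be reals, not all
zero. For $t\ge0$,
$\Pr\big[\,|\sum_i\sigma_ia_i|>t\,\big]\le2\exp\big(-t^2/(2\sum_ia_i^2)\big)$.
\end{theorem}

\begin{theorem}[Offline $k$-median~\cite{AGKMMP04}]\label{thm:offline}
There are a constant $\alpha$ and a deterministic algorithm $\mathcal{M}$ that,
given a weighted set $S$ of total weight $w$, returns in time
$\poly(|S|,\log w)$ a center set $C\subseteq S$ with
$\cost(S,C)\le\alpha\,\opt(S,k)$.\footnote{Use single-swap local search. To make
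the number of swaps independent of the distances, start from the farthest-first
traversal~\cite{G85}, whose cost is at most $2w\,\opt(S,k)$.}
\end{theorem}

\section{Metric $k$-Median on Sliding Windows}
\label{sec:metric}

We first prove two deterministic facts about a single bucket, and then turn them
into an algorithm. The positive integer $m$ will be chosen later.

\subsection{Redundancy}

\begin{definition}[Radius and redundancy]
Let $B$ be a finite unweighted set of stream points. For $p\in B$, let $B_{>p}$
be the set of points of $B$ that are newer than $p$, that is, later in the
stream. The \emph{radius} $r(p)$ is the distance from $p$ to its $m$-th nearest
point in $B_{>p}$, or $\infty$ if $|B_{>p}|<m$. The point $p$ is
\emph{redundant in $B$} if at least $(k+1)m$ points $q\in B_{>p}$ satisfy
$r(q)\ge r(p)/2$.
\end{definition}

In a set $Q\subseteq B$, every point except the $m$ newest has $m$ newer points
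within distance $\diam(Q)$. Therefore
\begin{equation}\label{eq:pack}
  \text{every $Q\subseteq B$ has at most $m$ points of radius greater than $\diam(Q)$.}
\end{equation}
Both lemmas follow from this observation.

\begin{lemma}\label{lem:light}
If $p$ is redundant in $B$, then $d(p,C)\le\frac5m\,\cost(B_{>p},C)$ for every
center set $C$.
\end{lemma}

\begin{proof}
Let $r=r(p)$ and $G=\{q\in B_{>p}:r(q)\ge r/2\}$. Then $|G|\ge(k+1)m$, and in
particular $r$ is finite. For each $c\in C$, the set $\{q\in G:d(q,c)<r/4\}$ is
empty or has diameter less than $r/2$, so by~\eqref{eq:pack} it has at most $m$
points. Hence at least $m$ points of $G$ are at distance at least $r/4$ from
$C$, which gives $mr\le4\,\cost(B_{>p},C)$. Now sum the inequality
$d(p,C)\le r+d(q,C)$ over the $m$ points $q\in B_{>p}$ nearest to $p$:
\[
  m\,d(p,C)\le mr+\cost(B_{>p},C)\le5\,\cost(B_{>p},C).\qedhere
\]
\end{proof}

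\begin{lemma}\label{lem:exists}
If $B$ is a subset of a window $\W$ and has no redundant point, then
\[ |B|\le M:=(k+1)m(\log\Delta+3). \]
\end{lemma}

\begin{proof}
Two points $p,q$ served by the same center $c$ of an optimal solution for $\W$
satisfy $d(p,q)\le d(p,c)+d(q,c)\le\opt(\W,k)$. Applying~\eqref{eq:pack} to the
part of $B$ in each optimal cluster, we see that at most $km$ points of $B$ have
radius greater than $\opt(\W,k)$. By~\eqref{eq:assume}, every other radius lies
in one of the at most $\log\Delta+2$ classes
\[
  \{0\},\qquad\big[2^i\rho(\W),\,2^{i+1}\rho(\W)\big)\quad(0\le i\le\log\Delta).
\]
No class contains the radii of more than $(k+1)m$ points, since the oldest of
those points would be redundant.
\end{proof}

\subsection{The Sliding Window Algorithm}

Algorithm~\ref{alg:main} maintains $L$ buckets. A point keeps its original
arrival time when it changes buckets, and radii are always computed from the
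current contents of one bucket.

\begin{algorithm}[ht]
\caption{Clustering by eviction of redundant points}
\label{alg:main}
\textbf{State:} buckets $B_0,\dots,B_{L-1}$, initially empty. Let $S$ be their
union, with weight $2^j$ on each point of $B_j$.

\smallskip
\textbf{When $p_N$ arrives:} delete $p_{N-n}$ if it is stored, then call
\textsc{Insert}$(p_N,0)$.

\smallskip
\textbf{Procedure} \textsc{Insert}$(p,j)$:
\begin{algorithmic}[1]
  \STATE If $j=L$, discard $p$ and return. Otherwise add $p$ to $B_j$.
  \IF{$B_j$ has a redundant point}
    \STATE \emph{Evict} the oldest redundant point $q$, removing it from $B_j$.
    \STATE With probability $1/2$, call \textsc{Insert}$(q,j+1)$.
  \ENDIF
\end{algorithmic}

\smallskip
\textbf{Output:} the centers $C=\mathcal{M}(S)$ and the cost estimate
$2\,\cost(S,C)$.
\end{algorithm}

\begin{lemma}\label{lem:space}
After each update, $S\subseteq\W$ and $|S|\le LM$. Updating the buckets takes
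time $O(LM^2)$.
\end{lemma}

\begin{proof}
Points are deleted as they expire, so $S\subseteq\W$. An insertion into $B_j$
either causes an eviction, leaving $|B_j|$ unchanged, or leaves $B_j$ with no
redundant point, in which case $|B_j|\le M$ by Lemma~\ref{lem:exists}. So
$|B_j|\le M$ after every update. An update inserts at most once into each
bucket, and the radii and redundant points of a bucket can be found in time
$O(M^2)$.
\end{proof}

\begin{lemma}\label{lem:accuracy}
Fix a time $N$, a finite nonempty family $\F$ of center sets, and
$\epsilon,\delta\in(0,1)$. Suppose that
\[
  L\ge\log(2n/\delta)\qquad\text{and}\qquad
  m\ge40L^2\epsilon^{-2}\ln\big(4L|\F|/\delta\big).
\]
Then with probability at least $1-\delta$, at time $N$ the set $S$ is an
$\epsilon$-coreset of $\W$ for $\F$.
\end{lemma}

\begin{proof}
Draw independent uniform signs $\sigma_j(p)$ in advance, and let a point $p$
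evicted from bucket $j$ move on exactly when $\sigma_j(p)=1$. Throughout, $\W$,
$S$ and $B_j$ refer to time $N$. Let $P_j$ be the set of $p\in\W$ for which
\textsc{Insert}$(p,j)$ has been called by then, and let $E_j\subseteq P_j$
consist of those that have been evicted from bucket $j$. No point of $\W$ has
expired, so, as unweighted sets,
\[
  P_0=\W,\qquad B_j=P_j\setminus E_j,\qquad P_{j+1}=\{p\in E_j:\sigma_j(p)=1\}.
\]
A point of $P_L$ has $L$ positive signs, so
$\Pr[P_L\ne\emptyset]\le n2^{-L}\le\delta/2$.

\emph{One bucket.} Fix $j<L$ and $C\in\F$, and write $f(P)=\cost(P,C)$. When a
point $p\in E_j$ was evicted, all newer points then in bucket $j$ belonged to
$P_j$, because they arrived after $p\in\W$ and no later than time $N$.
Lemma~\ref{lem:light} thus gives $d(p,C)\le\frac5mf(P_j)$, and so
\[
  \sum_{p\in E_j}d(p,C)^2\le\tfrac5m\,f(P_j)\,f(E_j)\le\tfrac5m\,f(P_j)^2 .
\]
The whole history of bucket $j$, including $P_j$ and $E_j$, is determined by the
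signs $\sigma_i(\cdot)$ with $i<j$. Condition on these, which leaves the signs
$\sigma_j(\cdot)$ independent and uniform. Put $\eta=\epsilon/(2L)$. By
Theorem~\ref{thm:hoeffding} (or trivially, if all terms vanish),
\begin{equation}\label{eq:level}
  \big|2f(P_{j+1})-f(E_j)\big|
  =\Big|\sum_{p\in E_j}\sigma_j(p)\,d(p,C)\Big|\le\eta\,f(P_j)
\end{equation}
except with probability at most $2e^{-\eta^2m/10}\le\delta/(2L|\F|)$.

\emph{All buckets.} By a union bound, with probability at least $1-\delta$ we
have $P_L=\emptyset$ and~\eqref{eq:level} holds for all $j<L$ and all $C\in\F$.
In that event, fix $C\in\F$ and set
\[
  Y_j=\sum_{i<j}2^if(B_i)+2^jf(P_j),\qquad\text{so that}\quad
  Y_0=\cost(\W,C),\quad Y_L=\cost(S,C).
\]
Since $Y_{j+1}-Y_j=2^j\big(2f(P_{j+1})-f(E_j)\big)$,
inequality~\eqref{eq:level} gives $|Y_{j+1}-Y_j|\le\eta Y_j$. Hence
\[
  (1-\epsilon)Y_0\le(1-\eta)^LY_0\le Y_L\le(1+\eta)^LY_0\le(1+\epsilon)Y_0.\qedhere
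\]
\end{proof}

We can now prove the theorem of~\cite{BLLM15}, with a smaller space bound. Like
theirs, the algorithm is randomized.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:assume} and fix a constant $c>0$. With suitable $L$ and $m$,
Algorithm~\ref{alg:main} uses $O(k^2\log^5n)$ space and $\poly(k,\log n)$ time
per point, both in the worst case. At each time, with probability at least
$1-n^{-c}$, its centers and its cost estimate are $O(1)$-approximations for
metric $k$-median on the window.
\end{theorem}

\begin{proof}
Let $\F$ consist of all center sets contained in $\W$, so that $|\F|\le n^k$.
Lemma~\ref{lem:accuracy} with $\epsilon=1/2$ and $\delta=n^{-c}$ applies with
$L=O(\log n)$ and $m=O(k\log^3n)$. Then $M=O(k^2\log^4n)$, and $S$ has total
weight at most $n2^L=\poly(n)$. The space and time bounds follow from
Lemma~\ref{lem:space} and Theorem~\ref{thm:offline}.

Let $C^*$ be optimal for $\W$. The set $S$ is nonempty, as it contains the newest
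point. Move each $a\in C^*$ to its nearest point $a'\in S$. For $p\in S$ we have
$d(p,a')\le d(p,a)+d(a,a')\le2d(p,a)$, so $\opt(S,k)\le2\,\cost(S,C^*)$. Both
$C^*$ and the output $C\subseteq S$ belong to $\F$. Thus, whenever $S$ is a
$\frac12$-coreset for $\F$,
\begin{align*}
  \opt(\W,k)\le\cost(\W,C)&\le2\,\cost(S,C)\le2\alpha\,\opt(S,k)\\
  &\le4\alpha\,\cost(S,C^*)\le6\alpha\,\opt(\W,k).\qedhere
\end{align*}
\end{proof}

\section{Euclidean Coresets}
\label{sec:euclid}

In $\mathbb{R}^D$ there are infinitely many center sets, but finitely many
suffice to represent them all. We use the fact that $s$ polynomials of degree at
most two in $v$ real variables realize at most $(O(s))^v$ sign patterns in
$\{-,0,+\}^s$~\cite{W68,PR93}. Unlike the Euclidean result of~\cite{BLLM15}, the
next theorem constructs its own coreset and does not convert a given one.

\begin{theorem}
Let $X=\mathbb{R}^D$ and $\epsilon\in(0,1)$, assume~\eqref{eq:assume}, and fix a
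constant $c>0$. With suitable $L$ and $m$, Algorithm~\ref{alg:main} stores
$O(\epsilon^{-2}k^2D\log^4n\log(n/\epsilon))$ points. At each time, with
probability at least $1-n^{-c}$, they form a $2\epsilon$-coreset of $\W$ for all
center sets in $\mathbb{R}^D$.
\end{theorem}

\begin{proof}
Let $L=\lceil\log(2n^{c+1})\rceil$ and $T=\lceil2^{L+1}n/\epsilon\rceil$. View a
center set as a tuple $(c_1,\dots,c_k)\in\mathbb{R}^{kD}$, with repetitions
allowed, and consider the polynomials
\[
  T^2\|p-c_i\|^2-t^2\|q-c_j\|^2
  \qquad(p,q\in\W,\ \ 1\le i,j\le k,\ \ t=0,1,\dots,T).
\]
Let $\F$ contain one tuple for each realized sign pattern. Then
$\ln|\F|=O(kD\log(n/\epsilon))$. By Lemmas~\ref{lem:space}
and~\ref{lem:accuracy}, within the stated space and with the stated probability,
$S$ is an $\epsilon$-coreset for $\F$. Assume that it is.

Given any $C$, let $R=\max_{q\in\W}d(q,C)$. If $R=0$, both costs vanish.
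Otherwise put $u_p=d(p,C)/R$, so that $\sum_{p\in\W}u_p\ge1$. The signs for $t=0$
and $t=T$ determine which point-to-center distances vanish and how they are
ordered, and hence which of them equal $d(p,C)$ and $R$. The remaining signs
then determine $\lfloor Tu_p\rfloor$. So the corresponding values $u'_p$ for the
representative of $C$ in $\F$ satisfy $|u_p-u'_p|\le1/T$. Let $w_p\le2^L$ be the
weight of $p$ in $S$, or $0$ if $p\notin S$. Summing over $p\in\W$,
\[
  \Big|\sum(w_p-1)u_p\Big|
  \le\epsilon\sum u'_p+\frac{2^Ln}{T}
  \le\epsilon\sum u_p+\frac{(2^L+1)n}{T}
  \le2\epsilon\sum u_p .
\]
Multiplying by $R$ finishes the proof.
\end{proof}

\appendix
\section{Extension to Metric $k$-Means}
\label{app:means}

Let $d$ now denote the $z$-th power of a metric, for a constant $z\ge1$, so that
$z=2$ gives $k$-means. Costs, radii, diameters and
hypothesis~\eqref{eq:assume} all refer to this $d$, which satisfies
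$d(a,c)\le\lambda\big(d(a,b)+d(b,c)\big)$ with $\lambda=2^{z-1}$. Local search
still provides Theorem~\ref{thm:offline}, with $\alpha$ depending on
$z$~\cite{GT08}. Section~\ref{sec:metric} uses the triangle inequality in three
proofs, which change as follows.
\begin{enumerate}
\item In Lemma~\ref{lem:light}, replace $r/4$ by $r/(4\lambda)$ and sum
$d(p,C)\le\lambda\big(r+d(q,C)\big)$. The constant $5$ becomes
$\lambda(4\lambda+1)$, so the constant $40$ in Lemma~\ref{lem:accuracy} becomes
$8\lambda(4\lambda+1)$.
\item In Lemma~\ref{lem:exists}, optimal clusters have diameter at most
$\lambda\,\opt(\W,k)$, so $\Delta$ becomes $\lambda\Delta$.
\item In Theorem~\ref{thm:main}, moving the centers into $S$ costs a factor
$2\lambda$, so the ratio becomes $6\lambda\alpha$.
\end{enumerate}
Theorem~\ref{thm:main} therefore holds for these objectives with the same
asymptotic bounds. The separability assumption made for $k$-means in the
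appendix of~\cite{BLLM15} is not needed.

\end{document}
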